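# Cycles and Arbitrary Dynamics in Federated Hypernetworks with Strongly Convex Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated hypernetwork generates each client's model from a trainable embedding. The pFedHN method trains it by backpropagating the displacement produced by $K$ local gradient steps of size $\eta$. For a linear hypernetwork and isotropic quadratic losses, the optimum is given by PCA. We show that training can fail to converge for strongly convex losses arbitrarily close to these quadratics, once $K\ge2$.

We study full-batch local steps and small server steps. We give four explicit clients, with a tied leading eigenvalue, whose models converge for $K=1$ and cycle for every $K\ge2$ and $\eta\le1/(2K)$. For $\mu$-strongly convex, $\beta$-smooth losses and $K\eta\beta\le1/2$, we bound the long-run speed of every bounded trajectory, for any $C^1$ hypernetwork, by $O((\beta-\mu)^2\eta^3(K^3-K))$. The example attains this order. Finally, every smooth flow on a closed manifold occurs exactly inside the training dynamics of some strongly convex federation. This holds for every embedding dimension, and also with local momentum or a finite proximal inner loop.

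## 1. Introduction

Personalized federated learning trains a separate model for each client while sharing information between clients. Shamsian et al. (2021) proposed pFedHN, in which a hypernetwork on the server generates all the personal models. A client runs several gradient steps from the model it receives and returns the displacement. The server then backpropagates this displacement as though it were a negative gradient.

Their Proposition 1 identifies the optimum for a linear hypernetwork and orthonormal regression designs: it is PCA of the clients' local solutions. In that setting the displacement is a multiple of the gradient, so local steps only rescale the learning rate. For other losses, one might expect local steps to shift the limit, as they do in FedAvg. With smooth, strongly convex clients and small local steps, FedAvg always has a limit, because an average of contractions is a contraction.

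We show that a hypernetwork may have no limit. Every client's local solver can be a contraction, while its personal model keeps moving between its optimum and zero.

Our contributions concern the mean training dynamics with full-batch local steps: (1) an explicit federation that converges with one local step and cycles with any $K\ge2$ steps of size at most $1/(2K)$; (2) an upper bound on the speed of such motion for convex losses and $K\eta\beta\le1/2$, which the example matches in order; and (3) a construction of arbitrary dynamics, for every embedding dimension and a broad class of local solvers. With high probability, the non-convergence carries over to client sampling with sufficiently small Robbins–Monro server steps.

Section 3 defines the setting and Section 4 states the results. All proofs are in Appendix A.

## 2. Related Work

### 2.1 Local Updates in Federated Learning

For quadratic clients, local updates are gradients of a surrogate loss (Charles & Konečný, 2021). Wang (2026) studies the bias of the fixed points of local update methods.

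The closest work is that of Charles & Rush (2022). They show that iterated gradient steps need not form a gradient field, and they construct closed orbits for FedAvg with *nonconvex* clients. They ask whether convex clients allow this. Our result concerns a different algorithm and does not answer that question. It shows that a linear hypernetwork permits cycles, and much more, under strong convexity, which excludes them for FedAvg.

Taylor expansions show that local steps agree with gradient steps on a modified loss to second order in the step size (Nichol et al., 2018; see also Barrett & Dherin, 2021). Our upper bound refines this idea. It needs no third derivatives, and its remainder is quadratic in $\beta-\mu$.

### 2.2 Hypernetworks

Hypernetworks (Ha et al., 2017) output the weights of another model. Scott et al. (2024) prove convergence to stationarity for a federated hypernetwork method whose local step size shrinks with the number of rounds. We keep the local solver fixed, as pFedHN does.

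### 2.3 Universal Dynamics

Arbitrary dynamics have been realized in competing species (Smale, 1976) and, approximately, in learning in games (Andrade et al., 2021). We borrow from Smale the plan of placing a prescribed vector field on an attracting manifold. Our task is to produce that field from gradient steps on nearly quadratic convex functions.

## 3. Method

### 3.1 Problem Formulation

Client $i\in\{1,\dots,n\}$ has a loss $L_i:\mathbb R^d\to\mathbb R$ and returns
$$\Delta_i(\theta)=(\mathrm{id}-\eta\nabla L_i)^{K}(\theta)-\theta ,$$
where the power denotes composition. Let $z$ collect the hypernetwork weights and the embeddings, and let $\theta_i(z)$ be the model of client $i$. In round $t$, pFedHN samples a client uniformly and sets
$$z\leftarrow z+\alpha_t\,D\theta_i(z)^\top\Delta_i(\theta_i(z)).\tag{1}$$
This sign moves the generated model toward the client's result, as the surrogate loss of Shamsian et al. prescribes. Their pseudocode prints the opposite sign. The *mean dynamics* are
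$$\dot z=\sum_iD\theta_i(z)^\top\Delta_i(\theta_i(z)).\tag{2}$$

A linear hypernetwork has $\theta_i=Wv_i$, with $W\in\mathbb R^{d\times k}$, $V=[v_1,\dots,v_n]$ and $z=(W,V)$. Then (2) becomes
$$\dot W=\sum_i\Delta_i(Wv_i)v_i^\top,\qquad \dot v_i=W^\top\Delta_i(Wv_i).\tag{3}$$
Norms are Euclidean or Frobenius unless marked otherwise.

### 3.2 Twin Clients

Fix $m\ge2$ and write $\theta=(b,x,y)\in\mathbb R^{k-1}\times\mathbb R^m\times\mathbb R^m$. In our examples, client $i$ has minimizer $\bar\theta_i=(b_i,a_i,0)$. Set $\bar\Theta=[\bar\theta_1,\dots,\bar\theta_n]$ and $A=[a_1,\dots,a_n]$. We require that:

- the rows of $\bar\Theta$ are orthogonal;
- the first $k-1$ rows have distinct norms $\nu_j>1$;
- $AA^\top=I_m$.

The $k$-th principal component is therefore tied. The PCA solutions are the matrices $\Theta(u)$ with columns
$$\theta_i(u)=\big(b_i,\ (a_i\cdot u)u,\ 0\big),\qquad u\in S^{m-1}.$$

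Clients come in *twin* pairs whose losses differ by the reflection $y\mapsto-y$. The coordinate $y$ serves as memory: one local step writes to it, and a later step reads it and moves $x$. At the PCA solutions, the twins' displacements in $y$ cancel and their displacements in $x$ add.

Let $X$ be a smooth tangent vector field on $S^{m-1}$ with $X(-u)=-X(u)$. A trajectory *follows $X$ with error $\epsilon$ at rate $s(t)$* if there is a Lipschitz curve $u(t)\in S^{m-1}$ such that, for almost all large $t$,
$$\|WV-\Theta(u)\|\le\epsilon,\qquad \|\dot u-s(t)X(u)\|\le\epsilon\, s(t).$$

### 3.3 General Local Solvers

A *sequential solver* has fixed coefficients $\eta_{jl}$, with $\eta_{j,j-1}\ne0$, and computes
$$\theta^0=\theta,\qquad \theta^j=\theta-\sum_{l<j}\eta_{jl}\nabla L(\theta^l),\qquad \Delta(\theta)=\theta^K-\theta .$$
This covers step-size schedules, heavy-ball and Nesterov momentum restarted each round, and finitely many gradient steps on a proximal subproblem.

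On the loss $\frac\lambda2\|\theta\|^2$ we have $\theta^j=q_j\theta$, where $q_j$ is a polynomial in $\lambda$ of degree exactly $j$. Call $\lambda>0$ *admissible* if $q_K<1$ and $q_0,\dots,q_{K-1}$ are distinct and nonzero. If the solver makes progress on some isotropic quadratic, then all but finitely many nearby $\lambda$ are admissible. For gradient descent, every $\lambda\in(0,1/\eta)$ is admissible.

## 4. Analysis

We begin with an explicit example and show that its speed has the largest possible order. We then turn to arbitrary dynamics and to client sampling.

### 4.1 A Linear Model That Cycles

Take $k=1$ and $m=2$. Identify $\theta=(x,y)$ with a point of $\mathbb C^2$, and write $\iota=\sqrt{-1}$. Define
$$p(\theta)=\operatorname{Re}\big(x\bar y\,e^{\iota\log\|\theta\|}\big),\qquad p(0)=0 .$$
The four clients have the losses
$$L(\theta)=\tfrac12\|\theta-\bar\theta\|^2\pm\delta\,p(\theta-\bar\theta),\qquad \bar\theta\in\big\{(1/\sqrt2,0),\ (\iota/\sqrt2,0)\big\}.\tag{4}$$
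At $\delta=0$ these are, up to scale, the losses in Proposition 1 of Shamsian et al.

**Theorem 1.** *For every $B\ge1$ there are $\delta_0,C>0$ such that the following holds for $0<\delta\le\delta_0$. The losses (4) are $(1-C\delta)$-strongly convex and $(1+C\delta)$-smooth. Let $K\ge1$ and $0<\eta\le1/(2K)$. For almost every initialization with $\|z\|\le B$ and $\big|\|W\|^2-\|V\|^2\big|\ge1/B$, the solution of (3) behaves as follows.*

*(a) If $K=1$, it converges.*

*(b) If $K\ge2$, it follows the rotation $X(u)=\iota u$ with error $C\delta$, at a rate between $\delta^2(K\eta)^3/C$ and $C\delta^2(K\eta)^3$. Moreover, $\|\dot z\|\ge\delta^2(K\eta)^3/C$ for all large $t$.*

The losses do not depend on $K$ or $\eta$, so a smaller local step only slows the cycle. As $u$ rotates, it is alternately parallel and orthogonal to each $a_i$. Every personal model therefore returns infinitely often to within $C\delta$ of its optimum, and infinitely often to within $C\delta$ of zero. The average loss stays nearly constant and hides this behavior.

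### 4.2 The Speed of the Cycle Is Optimal

**Theorem 2.** *Let the losses be $\mu$-strongly convex and $\beta$-smooth, with $\mu\ge0$ and $K\eta\beta\le1/2$. Put*
$$\omega=\tfrac1{12}(\beta-\mu)^2\eta^3(K^3-K).$$

*(a) If $L_i$ is $C^2$, there is a $C^1$ function $\Phi_i$ with $\|\Delta_i+\nabla\Phi_i\|\le\omega\|\nabla L_i\|$ everywhere.*

*(b) For any $C^1$ hypernetwork, consider a bounded solution of (2) along which $\|D(\theta_1,\dots,\theta_n)\|_{\rm op}\le\Lambda$ and $\sum_i\|\nabla L_i(\theta_i)\|^2\le G^2$. Whether or not the losses are $C^2$,*
$$\limsup_{T\to\infty}\Big(\frac1T\int_0^T\|\dot z\|^2dt\Big)^{1/2}\le\omega\Lambda G .$$

In Theorem 1 we have $\beta-\mu=O(\delta)$, while $\Lambda$ and $G$ are bounded independently of $\delta$, $K$ and $\eta$. The two theorems therefore match in their dependence on $\beta-\mu$, $K$ and $\eta$ simultaneously.

### 4.3 Arbitrary Dynamics

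**Theorem 3.** *Fix $k\ge1$, $m\ge2$, a sequential solver with $K\ge2$, and an admissible $\lambda$. For every smooth odd tangent field $X$ on $S^{m-1}$, there are $n=2(m+k)$ points $\bar\theta_i\in\mathbb R^{k-1+2m}$ and smooth compactly supported functions $p_i$, vanishing near zero, such that the losses*
$$L_i(\theta)=\tfrac\lambda2\|\theta-\bar\theta_i\|^2+\delta\,p_i(\theta-\bar\theta_i)$$
*have the following properties.*

*(a) For every $B$ there are $\delta_0,C>0$ such that, for $0<\delta\le\delta_0$, almost every solution of (3) starting in $\|z\|\le B$ follows $X$ with error $C\delta$, at a rate between $\delta^2/C$ and $C\delta^2$.*

*(b) Given a smooth flow on a closed manifold $Z$ that embeds in $\mathbb R^{m-1}$, one can choose $X$ and the $p_i$ so that, for all small $\delta>0$, (3) has an invariant manifold diffeomorphic to $Z$. The dynamics on it are exactly the given flow, run at speed $\delta^2/2$. Distinct points of this manifold generate distinct models $WV$.*

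The condition numbers of these losses tend to one as $\delta\to0$. Taking $X$ to be a rotation in (a) gives non-convergence from almost every initialization in a prescribed ball, for every $k$. Taking the geodesic flow of a closed hyperbolic surface in (b) gives a chaotic invariant set.

The theorem also limits possible repairs. An exact proximal displacement is a gradient field, since it is a multiple of the gradient of the Moreau envelope. Approximating it by any fixed number $K\ge2$ of small gradient steps gives a solver to which Theorem 3 applies.

### 4.4 Client Sampling and Perturbations

**Proposition 1.** *Fix the clients and solver of Theorem 1(b) or Theorem 3(a). For almost every initialization allowed there, the following hold, after enlarging $C$ if necessary.*

*(a) Run (1) with deterministic steps $\alpha_t>0$ satisfying $\sum_t\alpha_t=\infty$, and interpolate the iterates at the times $\frac1n\sum_{j<t}\alpha_j$. With probability tending to one as $\sum_t\alpha_t^2\to0$, they follow $X$ with the stated error and rate.*

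*(b) The solution of (3) still follows $X$ if the client gradients are replaced by Lipschitz gradients that are sufficiently close in the uniform norm.*

Thus sufficiently small steps $\alpha_t=\alpha_0/(t+1)$ do not restore convergence. By (b), the minimizers can be shifted slightly to break the eigenvalue tie, and the losses (4) can be made real analytic by Gaussian smoothing.

## 5. Conclusion

Convergence of pFedHN in the PCA setting does not survive arbitrarily small smooth changes of the losses, once clients take a second local step. When $K\eta\beta\le1/2$, the remaining motion has speed at most of order $(\beta-\mu)^2(K\eta)^3$, and this order is attained.

Our examples use linear hypernetworks and a tied or nearly tied eigenvalue at the embedding dimension. We do not claim that cycles occur on standard benchmarks. Well-separated spectra, mini-batch noise within a round, and adaptive local solvers are not addressed by these examples.

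# Supplementary Material

## A. Proof of Results

Constants denoted by $C$ may change from line to line. We first prove a lemma used for both constructions.

### A.1 Motion Near the PCA Solutions

In the setting of Section 3.2, let $F(z)=\frac12\|WV-\bar\Theta\|^2$. Let $F^*$ be its minimum and $\mathcal C$ its set of minimizers. Suppose that
$$\Delta_i(\theta)=c\,\big(\bar\theta_i-\theta+E_i(\theta)\big),\qquad c>0,$$
where, for some $0\le\sigma\le\gamma$:

**(H1)** $E_i$ is $\gamma$-Lipschitz and $E_i(\bar\theta_i)=0$.

**(H2)** $E_i(\theta_i(u))=(0,\sigma U_i(u),Y_i(u))$. Twins have opposite $Y_i$, and the $U_i$ are smooth even functions with
$$\sum_i\big\langle U_i(u),\ (a_i\cdot\xi)u+(a_i\cdot u)\xi\big\rangle=\langle X(u),\xi\rangle\quad\text{for all }\xi\perp u.\tag{5}$$

Let $E$ be the matrix with columns $E_i(Wv_i)$. After rescaling time by $c$, equation (3) reads
$$\dot z=-\nabla F(z)+R(z),\qquad R=(EV^\top,\ W^\top E).\tag{6}$$
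It conserves $\Gamma=W^\top W-VV^\top$.

**Lemma 1.** *Fix $\bar\Theta$, the $U_i$ and $B$. There are $\rho,\gamma_0,C>0$ such that the following holds for $\gamma\le\gamma_0$. Solutions of (6) starting in $\|z\|\le B$ remain in $\|z\|\le C$. Call such a solution* captured *if $F<F^*+\rho$ at some time. A captured solution keeps $F\le F^*+\rho$ afterwards, and:*

- *if $\sigma=0$, it converges;*
- *if $\sigma>0$, it follows $X$ with error $C\gamma$, at a rate in $[\sigma/C,C\sigma]$, and $\|\dot u\|\le C\|\dot z\|$.*

*The conclusions about captured solutions also hold for locally Lipschitz curves that satisfy $\|\Gamma\|\le B^2+1$ and solve (6) up to an error of norm at most $\gamma\sigma$.*

**Proof.** *Boundedness.* Write $\Theta=WV$. We have $\|W\|^2=\|V\|^2+\operatorname{tr}\Gamma$ and
$$\|\Theta\|^2=\operatorname{tr}\big((VV^\top+\Gamma)VV^\top\big)\ge\|V\|^4/k-\|\Gamma\|\|V\|^2 .$$
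So bounds on $\Gamma$ and $\Theta$ give a bound on $z$. Also,
$$\tfrac{d}{dt}\|z\|^2=4\langle\Theta,\bar\Theta-\Theta+E\rangle,$$
which is negative when $\gamma\le1/2$ and $\|\Theta\|>3\|\bar\Theta\|$. This proves boundedness. The same bounds show that
$$\mathcal T=\{z:\ \|\Gamma\|\le B^2+1,\ F\le F^*+\rho\}$$
is compact.

*Geometry of $\mathcal C$.* Suppose $\Theta$ has rank $k$. Let $P$ project onto its column space, and let $P_y$ project onto the $y$ coordinates. Then
$$2(F-F^*)=\|\Theta-P\bar\Theta\|^2+\sum_{j<k}(\nu_j^2-1)\|(I-P)e_j\|^2+\|PP_y\|^2 .$$
The last two terms put the range of $P$ within $O(\sqrt{F-F^*})$ of the span of $e_1,\dots,e_{k-1}$ and some $(0,u,0)$. Hence $\|\Theta-\Theta(u)\|=O(\sqrt{F-F^*})$.

Near $\mathcal C$, the map $z\mapsto WV$ is a submersion onto the rank-$k$ matrices. Thus $\mathcal C$ is a submanifold, and $F$ grows quadratically away from it. On $\mathcal C$, the Hessian of $F$ vanishes on the tangent space and is positive definite on the normal space.

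Choose $\rho$ so small that the nearest-point projection $\pi$ onto $\mathcal C$ is smooth near $\mathcal T$. Let $r=\|z-\pi(z)\|$, and let $\Pi$ project onto the tangent space at $\pi(z)$. After decreasing $\rho$, we have on $\mathcal T$
$$F-F^*\asymp r^2,\qquad\|\nabla F\|\asymp r,\qquad \Pi\nabla F=O(r^2),\qquad D\pi=\Pi+O(r).$$

*Attraction.* At a point of $\mathcal C$, the matrix $W$ is injective and its columns have no $y$ component. Twins therefore have equal embeddings, and the $Y_i$ contribute nothing to $R$. So $\|R(\pi(z))\|\le C\sigma$. By (H1), $R$ is $C\gamma$-Lipschitz on bounded sets. Including the permitted error, we get
$$\dot F\le-\|\nabla F\|\big(\|\nabla F\|-C\sigma-C\gamma r\big).$$
For small $\gamma$, this is at most $-r^2/C$ whenever $r$ exceeds a constant multiple of $\sigma$. A captured curve therefore stays in $\mathcal T$.

If $\sigma=0$, then $r$ decays exponentially and $\|\dot z\|\le Cr$, so $z$ converges. If $\sigma>0$, then eventually $r\le C\sigma$, and
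$$\tfrac d{dt}\pi(z)=\Pi R(\pi(z))+O(\gamma\sigma).$$

*Tangential motion.* Each point of $\mathcal C$ determines $u$ up to sign. Choose the sign continuously along $\pi(z(t))$. Let $J$ be the derivative of $u$, which maps the tangent space of $\mathcal C$ onto $u^\perp$. For a tangent vector $h$, equation (5) gives
$$\langle R,h\rangle=\langle E,D\Theta[h]\rangle=\sigma\langle X(u),Jh\rangle .$$
Consequently $\dot u=\sigma JJ^\top X(u)+O(\gamma\sigma)$.

It remains to show that $JJ^\top$ is a scalar. Let $Q\in O(m)$ fix $u$, and let it act on the $x$ coordinates. The matrix $\tilde Q=I+A^\top(Q-I)A$ is orthogonal. The isometry $(W,V)\mapsto(QW,V\tilde Q^\top)$ preserves $\mathcal C$, fixes the given point, and acts as $Q$ on the direction $u$ of nearby points. So $JJ^\top$ commutes with every orthogonal map of $u^\perp$, and it is a positive scalar. Compactness bounds this scalar above and below.

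Finally, $\|WV-\Theta(u)\|\le Cr\le C\gamma$, and $\|\dot u\|\le C\|\dot z\|$ because $u$ is locally a smooth function of $z$. ∎

We also need the other critical points of $F$. At any critical point,
$$\Theta^\top(\bar\Theta-\Theta)=0,\qquad(\bar\Theta-\Theta)\Theta^\top=0 .$$
So the column projector $P$ of $\Theta$ satisfies $\Theta=P\bar\Theta$, commutes with $\bar\Theta\bar\Theta^\top$, and has range inside that of $\bar\Theta$. This range is spanned by some of $e_1,\dots,e_{k-1}$ and a subspace of the $x$ coordinates. It follows that:

**(S)** At a critical point outside $\mathcal C$, either one of the first $k-1$ rows of $\Theta$ is zero, or $\theta_i=(b_i,0,0)$ for all $i$.

### A.2 Proof for Theorem 1

Translate $\bar\theta$ to zero and take the plus sign in (4). Put $q=1-\eta$ and $\tau=K\eta\le1/2$, so that $q^K\ge1/2$. All constants in this proof are independent of $K$, $\eta$ and $\delta$.

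**Symmetry.** For $w\in\mathbb C\setminus\{0\}$, let
$$T_w(x,y)=(wx,\ we^{\iota\log|w|}y).$$
This is $|w|$ times an orthogonal map, and $p(T_w\theta)=|w|^2p(\theta)$. Since $p$ is smooth off zero, its Hessian is bounded off zero and $\nabla p(\theta)=O(\|\theta\|)$. Hence $\nabla p$ is Lipschitz, which gives the convexity and smoothness claims.

Gradient steps commute with $T_w$, and $(x,0)=T_x(1,0)$. There is therefore one number $\zeta\in\mathbb C$ such that $K$ steps from any $(x,0)$ end at a point with first coordinate $\zeta x$. The twin has the same $\zeta$ and the opposite second coordinate.

**Computing $\zeta$.** Write $\varphi=\log\|\theta\|$ and $h=-\operatorname{Im}(x\bar ye^{\iota\varphi})/\|\theta\|^2$. Then
$$\nabla_xp=ye^{-\iota\varphi}+hx,\qquad\nabla_yp=xe^{\iota\varphi}+hy.$$
Start from $\theta^0=(1,0)$. The iterates $\theta^j=(x_j,y_j)$ satisfy
$$x_j=q^j-\eta\delta\sum_{l<j}q^{j-1-l}\nabla_xp(\theta^l),\qquad y_j=-\eta\delta\sum_{l<j}q^{j-1-l}\nabla_yp(\theta^l).$$
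For small $\delta$ they have norms in $[1/4,1]$, and $y_j=O(\delta\tau)$. Since $|\nabla_xp|\le2|y|$, we obtain
$$x_j=q^j+O(\delta^2\tau^2),\qquad\varphi_j=j\log q+O(\delta^2\tau^2),\qquad h_j=O(\delta\tau).$$
Substituting these into the formula for $y_j$ gives
$$y_j=-\eta\delta q^{j-1}\sum_{l<j}e^{\iota l\log q}+O(\delta^3\tau^3).$$
Because $h_j$ is real, $\operatorname{Im}(h_jx_j)=O(\delta^3\tau^3)$. The formula for $\zeta=x_K$ now yields
$$\operatorname{Im}\zeta=\eta^2\delta^2q^{K-2}\sum_{0\le l<j<K}\sin\big((j-l)\log\tfrac1q\big)+O(\delta^4\tau^4).$$
Each angle lies in $(0,\log2]$ and is comparable to $(j-l)\eta$. Also $\sum_{l<j}(j-l)=(K^3-K)/6$. Therefore $\operatorname{Im}\zeta\asymp\delta^2\tau^3$ for $K\ge2$ and small $\delta$. For $K=1$, we have $\zeta=q$ exactly.

**The hypotheses of Lemma 1.** Set $c=1-\operatorname{Re}\zeta\asymp\tau$ and $\sigma=\operatorname{Im}\zeta/c$. Gradient steps are nonexpansive, so the $K$-step map minus $q^K\mathrm{id}$ is $C\delta\tau$-Lipschitz. Together with $\operatorname{Re}\zeta=q^K+O(\delta^2\tau^2)$, this gives (H1) with $\gamma=C\delta$.

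In (H2) we have
$$U_i(u)=\iota\big((a_i\cdot u)u-a_i\big)=(a_i\cdot\iota u)\,u .$$
Since $AA^\top=I$, equation (5) holds with $X(u)=\iota u$. Lemma 1 proves (a) and (b) for captured solutions. In the original time, the rate is comparable to $c\sigma=\operatorname{Im}\zeta$.

**Almost every solution is captured.** Here $\Gamma=\|W\|^2-\|V\|^2$ is a scalar. Fix a level $\Gamma>0$, which is a smooth invariant hypersurface. By (S), its critical points outside $\mathcal C$ form the circle where $V=0$ and $W$ lies in the $y$ plane with $\|W\|^2=\Gamma$.

On this circle, the second-order term of $F$ in a direction $(W',V')$ is
$$-\langle W'V',\bar\Theta\rangle+\tfrac\Gamma2\|V'\|^2 .$$
On the tangent space of the level set, this form has two negative eigenvalues, and its kernel is tangent to the circle. So the circle is normally hyperbolic for $-\nabla F$, with two unstable directions. The case $\Gamma<0$ is the same, with $W$ and $V^\top$ exchanged.

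We use the stable manifold and persistence theorem of Hirsch et al. (1977, Theorem 4.1). A compact normally hyperbolic manifold has a neighborhood $\mathcal N$ with the following property. For every sufficiently $C^1$-close flow, the points whose forward orbits stay in $\mathcal N$ lie in a $C^1$ submanifold, whose codimension is the number of unstable directions.

Near our circle, the local iterates stay away from the clients' minimizers. So $R$ is smooth there and is $O(\delta)$ in $C^1$. The initializations whose orbits eventually stay in $\mathcal N$ thus form a null subset of the level set.

Choose a much smaller neighborhood $\mathcal N'$ of the circle. For small $\delta$, an uncaptured solution outside $\mathcal N'$ has $\|R\|\le\|\nabla F\|/2$, and $F$ decreases at a fixed positive rate. Travelling from $\mathcal N'$ to the outside of $\mathcal N$ lowers $F$ by a fixed amount. If $\mathcal N'$ is small, this amount exceeds the oscillation of $F$ on $\mathcal N'$, so the solution cannot return. Every solution is therefore captured or eventually stays in $\mathcal N$.

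Compactness of the range $1/B\le|\Gamma|\le B^2$ gives a common $\delta_0$. Integrating over the levels completes the proof. ∎

### A.3 Proof for Theorem 2

Drop the client index and first assume that $L$ is $C^2$. Put $\lambda=(\beta+\mu)/2$, $q=1-\eta\lambda$ and $\ell=L-\frac\lambda2\|\cdot\|^2$. Along the local iterates $\theta^j$, viewed as functions of $\theta$, write
$$g_j=\nabla\ell(\theta^j),\qquad H_j=\nabla^2\ell(\theta^j),\qquad J_j=D\theta^j .$$
Then
$$\theta^j=q^j\theta-\eta\sum_{l<j}q^{j-1-l}g_l,\qquad J_j=q^jI-\eta\sum_{l<j}q^{j-1-l}H_lJ_l .$$
Define
$$\Psi_j=\ell(\theta^j)+\frac\eta2\sum_{l<j}q^{j-1-l}\|g_l\|^2,\qquad \Phi=\frac{1-q^K}2\|\theta\|^2+\eta\sum_{j<K}q^{K-1-2j}\Psi_j .$$
The chain rule gives
$$\nabla\Psi_j=q^jg_j-\eta\sum_{l<j}q^{j-1-l}J_l^\top H_l(g_j-g_l).$$
Summing over $j$, we obtain the identity
$$\Delta+\nabla\Phi=-\eta^2\sum_{0\le l<j<K}q^{K-2-j-l}J_l^\top H_l(g_j-g_l).$$

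Gradient steps are nonexpansive. Hence $\|J_l\|_{\rm op}\le1$ and $\|\theta^j-\theta^l\|\le(j-l)\eta\|\nabla L(\theta)\|$. We also have
$$\|H_l\|_{\rm op}\le\tfrac{\beta-\mu}2,\qquad\|g_j-g_l\|\le\tfrac{\beta-\mu}2\|\theta^j-\theta^l\|,\qquad q^{K-2-j-l}\le q^{-K}\le2 .$$
Using $\sum_{l<j}(j-l)=(K^3-K)/6$ proves (a).

For every $C^1$ path $\theta(t)$, part (a) implies
$$\int_0^T\langle\Delta(\theta),\dot\theta\rangle\,dt\le\Phi(\theta(0))-\Phi(\theta(T))+\omega\int_0^T\|\nabla L(\theta)\|\,\|\dot\theta\|\,dt .$$
This inequality also holds when $L$ is not $C^2$. Indeed, mollification preserves $\mu$ and $\beta$, and the resulting $\nabla L$, $\Delta$ and $\Phi$ converge locally uniformly.

Along (2), we have $\|\dot z\|^2=\sum_i\langle\Delta_i,\dot\theta_i\rangle$. The continuous functions $\Phi_i$ are bounded along a bounded solution. Summing over clients and applying Cauchy–Schwarz gives
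$$\int_0^T\|\dot z\|^2dt\le O(1)+\omega\Lambda G\Big(T\int_0^T\|\dot z\|^2dt\Big)^{1/2},$$
which proves (b). ∎

### A.4 Proof for Theorem 3

**The minimizers.** Choose a matrix in $SO(m+k)$ with no zero entries. Use its first $k-1$ rows, scaled by distinct numbers $\nu_j>1$, for the $b_i$. Use its next $m$ rows for the $a_i$.

We may also require that no two $a_i$ are parallel or orthogonal. For each pair, this asks that an analytic function on the connected manifold $SO(m+k)$ be nonzero. The function is not identically zero, because the $a_i$ can be the vertices of a regular simplex, padded with zeros and listed in any order. So almost every matrix works.

Duplicate all columns and divide by $\sqrt2$. This gives the twins and the matrix $\bar\Theta$ of Section 3.2.

**The functions $U_i$.** Let $\Omega_i$ be the set of unit vectors that are neither parallel nor orthogonal to $a_i$. These sets cover the sphere. If $u$ is parallel to some $a_j$, any client from another twin pair will do. Otherwise, take any $i$ with $a_i\cdot u\ne0$.

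Choose a smooth even partition of unity $\psi_i$, subordinate to the $\Omega_i$ and equal on twins. Let $\chi$ be a smooth even function supported in $\bigcap_i\Omega_i$. Set
$$U_i=(1-\chi)\frac{\psi_iX}{a_i\cdot u}+\frac\chi2\big((a_i\cdot u)X+(a_i\cdot X)u\big).$$
These functions are smooth and even. They satisfy (5), because $X\perp u$ and $AA^\top=I$.

**The losses.** Fix a twin pair, translate its minimizer to zero, and drop the index. Its PCA models are the points $(0,x,0)$ with $x=(a\cdot u)u-a$. These $x$ form the sphere
$$M=\{x:\ \|x\|^2+a\cdot x=0\}.$$
The map $\pm u\mapsto x$ is a diffeomorphism from $\Omega/\{\pm1\}$ onto $M\setminus\{0,-a\}$. So we may regard $U$ as a smooth function on $M$, with compact support $N\subset M\setminus\{0,-a\}$.

Since $q_0,\dots,q_{K-1}$ are distinct and nonzero, the spheres $q_jM$ meet only at zero. We can therefore choose a smooth $f:\mathbb R^m\to\mathbb R^m$, supported arbitrarily close to $q_{K-2}N\cup q_{K-1}N$, such that:

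- $f=0$ on $q_jM$ for $j<K-2$;
- $f(q_{K-2}x)=U(x)/(\eta_{K,K-1}\,\eta_{K-1,K-2})$ for $x\in M$;
- $Df=I$ on $q_{K-1}N$.

Give the twins the perturbations
$$p(b,x,y)=\pm\chi_0(b,y)\,\langle y,f(x)\rangle,$$
where $\chi_0$ is a radial cutoff with small support that equals one near zero.

Run the solver from $(0,x,0)$ with $x\in M$. The iterates are $(0,q_jx,0)$ up to $j=K-2$. The next one is
$$\theta^{K-1}=\big(0,\ q_{K-1}x,\ \mp\delta\,U(x)/\eta_{K,K-1}\big).$$
For small $\delta$, the cutoff equals one near this point. The $x$ component of $\delta\nabla p$ there is $-\delta^2U(x)/\eta_{K,K-1}$. Therefore
$$\theta^K=\big(0,\ q_Kx+\delta^2U(x),\ \pm y_K\big)$$
for some $y_K$. This is (H2), with $c=1-q_K$ and $\sigma=\delta^2/c$. Since $p$ is smooth, compactly supported and zero near the origin, (H1) holds with $\gamma=C\delta$.

**Proof for (a).** By Lemma 1, it suffices to show that almost every solution is captured.

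Consider a critical point outside $\mathcal C$. By (S), the translated model of each client either has a $b$ component bounded away from zero, or equals $(0,-a,0)$. Its multiples by $q_0,\dots,q_{K-1}$ thus stay a positive distance from
$$\{0\}\times(q_{K-2}N\cup q_{K-1}N)\times\{0\}.$$
Choose the supports of $f$ and $\chi_0$ small enough that $p$ vanishes near all these multiples. Then $R=0$ on a neighborhood of the critical points outside $\mathcal C$, and this neighborhood does not depend on $\delta$.

On the rest of the compact set $\{\|z\|\le C,\ F\ge F^*+\rho\}$, the norm $\|\nabla F\|$ is bounded below. For small $\delta$, an uncaptured solution therefore satisfies $\dot F\le-\frac12\|\nabla F\|^2$. It approaches the critical set, and so eventually solves $\dot z=-\nabla F$. We now use three published facts.

1. A bounded gradient trajectory of a real analytic function converges (Łojasiewicz, 1984).
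2. At every critical point of $\frac12\|WV-\bar\Theta\|^2$ that is not a global minimum, the Hessian has a negative eigenvalue (Zhu et al., 2020).
3. For a $C^1$ map with everywhere invertible derivative, the points that converge to a fixed point with an eigenvalue of modulus greater than one form a null set (Lee et al., 2019).

By the first two facts, an uncaptured solution converges to a linearly unstable equilibrium of (6). Applying the third to the time-one map proves (a).

**Proof for (b).** The set $\bigcap_i\Omega_i$ contains an open cap disjoint from its antipode. Embed $Z$ in this cap. Extend the generator of its flow to a smooth odd tangent field $X$, and choose $\chi=1$ on $Z$.

For $u\in Z$, let $W(u)$ have columns $\sqrt{\nu_j}\,e_j$ for $j<k$, followed by $(0,u,0)$. Let $V(u)$ have the first $k-1$ rows of $\bar\Theta$, each divided by $\sqrt{\nu_j}$, followed by $u^\top A$.

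This point lies in $\mathcal C$. The quadratic part of the updates and the $y$ components therefore contribute nothing to (3). What remains of $[\Delta_1,\dots,\Delta_n]$ is the $x$ block
$$\tfrac{\delta^2}2\,(Xu^\top+uX^\top)A .$$
Substitute it into (3). Only the last column of $W$ and the last row of $V$ move, with velocities $\frac{\delta^2}2(0,X,0)$ and $\frac{\delta^2}2X^\top A$. These are the derivatives of $W(u)$ and $V(u)$ along $\dot u=\frac{\delta^2}2X(u)$.

Finally, $\Theta(u)$ determines $uu^\top$, and hence determines $u$ within the cap. ∎

### A.5 Proof for Proposition 1

Fix an initialization whose solution is captured by some time $T$.

**(a)** Write (1) as $z_{t+1}=z_t+\alpha_tg_{i_t}(z_t)$, and put $g=\sum_ig_i$ and $S=\sum_t\alpha_t^2$. Take a ball containing the unit neighborhoods of $\mathcal T$ and of the solution on $[0,T]$. Stop the process if it leaves this ball.

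The stopped sums
$$\mathcal M_t=\sum_{j<t}\alpha_j\big(g_{i_j}(z_j)-g(z_j)/n\big)$$
form a martingale with second moment at most $CS$. By Doob's inequality, $\sup_t\|\mathcal M_t\|\le S^{1/4}$ with probability at least $1-C\sqrt S$.

On this event, the linear interpolation of $z_t-\mathcal M_t$ solves (3) with error $O(S^{1/4})$. In each round the first-order change of $\Gamma$ is zero, so its total change along $z_t$ is $O(S)$. For small $S$, the interpolated curve thus satisfies the hypotheses in the last sentence of Lemma 1.

By Grönwall's inequality, the curve stays close to the exact solution until time $T$ and is captured. It then remains in $\mathcal T$, so the process never stops. Lemma 1 applies for all later times, and these times are unbounded because $\sum_t\alpha_t=\infty$. Adding back $\mathcal M_t$ changes the models by only $O(S^{1/4})$.

**(b)** A uniformly small change of the client gradients changes each $\Delta_i$ by a uniformly small amount. Equation (3) still conserves $\Gamma$ exactly. Grönwall's inequality again gives capture, and the last sentence of Lemma 1 completes the proof. ∎
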